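# When is local linear transfer compositional? A sharp threshold and a jump in the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halconruy, Bobbia and Lejamtel proposed two models of transfer for nonparametric regression on $[0,1]^d$. In the compositional model, the target is a cellwise function of the source. In the local linear model, introduced as a relaxation, the target is affine in the source near each point, up to a remainder of order $s=1+\beta_{\rm loc}>1$. We determine when the second model forces the first. If the source is $\beta_{\mathcal S}$-Hölder and $\beta_{\mathcal S}+\beta_{\rm loc}\ge1$, the target is constant on every connected component of every level set of the source. This includes the critical line and needs no regularity of the slope. If $\beta_{\mathcal S}+\beta_{\rm loc}<1$, we construct a source with connected level sets and a target that is not compositional on any countable partition. For sources with connected level sets, we then show that the minimax risk is of order
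$$n_{\mathcal T}^{-2s/(2s+d_\star)}+(n_{\mathcal S}+n_{\mathcal T})^{-2\beta_{\mathcal S}/(2\beta_{\mathcal S}+d)},$$
where $d_\star=1$ on and above the critical line and $d_\star=d$ below it.

## 1. Introduction

A source sample can improve the estimation of a target regression function only through some assumed link between the two tasks. Local links are attractive because they appear to assume little. However, a condition imposed near every point may have global consequences, and these can change the difficulty of the statistical problem.

Halconruy, Bobbia and Lejamtel [6] consider two links between a source $f_{\mathcal S}$ and a target $f_{\mathcal T}$. Their **compositional model** requires $f_{\mathcal T}=g_\ell\circ f_{\mathcal S}$ on each cell of a finite partition. Their **local linear model** requires an affine relation near each point, with a remainder of order $s=1+\beta_{\rm loc}$. They note that a smooth compositional model satisfies the local condition, and they present the latter as a way to allow non-compositional relationships. Their analysis on spatial cells gives the target term $n_{\mathcal T}^{-2s/(2s+d)}$.

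In this work, we ask the converse question: *does the local linear model contain anything that is not compositional?*

Call a connected component of a level set of $f_{\mathcal S}$ a *contour*. On a contour, the local condition bounds the increments of $f_{\mathcal T}$ by a multiple of $\|x-y\|^s$, so the target is constant along rectifiable arcs. This does not settle the question, because contours can be fractal. On a fractal arc, such a bound is compatible with a nonconstant function, as in Whitney's example [15].

We show that the answer is decided by the sum $\beta_{\mathcal S}+\beta_{\rm loc}$. When it is at least one, the target is constant on every contour. When it is less than one, the pair $(f_{\mathcal S},f_{\mathcal T})$ can fill a triangle, even if every level set of the source is connected. For sources with connected level sets, this threshold makes the minimax exponent discontinuous. For example, take $d=10$, $\beta_{\rm loc}=1/2$ and an unlimited source sample. The minimax risk is of order $n_{\mathcal T}^{-3/4}$ when $\beta_{\mathcal S}=1/2$, and of order $n_{\mathcal T}^{-3/13}$ for every $\beta_{\mathcal S}<1/2$.

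### 1.1. Related work

*Transfer and composite regression.* Reeve, Cannings and Samworth [10] use cellwise transfer functions in classification. Cai and Pu [4] obtain minimax rates for regression when the difference between source and target is simple. Juditsky, Lepski and Tsybakov [8] study composite regression functions. In these works the structure is assumed, whereas we ask when it follows from a local condition. For differentiable functions, it is known that aligned gradients give a composition under a path-connectedness condition on level sets; see Bigoni *et al.* [1].

*Controlled functions and rigidity.* The local linear condition has the form of Gubinelli's condition for controlled paths [5]. If the source and the slope are both $\gamma$-Hölder and $s=2\gamma$, the triple (source, slope, target) is a $\gamma$-Hölder map into the Heisenberg group. Züst [16] used winding numbers to prove that such maps factor through a tree when $\gamma>2/3$. Stepanov and Trevisan [12] study related exterior differential systems with Hölder coefficients. These are the closest precedents for Theorem 1, and we take the use of winding numbers from [16]. Our theorem allows an arbitrary slope and covers the whole critical line, which the Heisenberg family meets only at $\gamma=2/3$.

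*Flexible constructions.* Wenger and Young [14] construct Hölder discs that do not factor through a tree for every $\gamma<2/3$; see Schikorra [11] for recent work on maps under such constraints. In our parameters, the discs of [14] cover $\beta_{\mathcal S}<2/3$ and $\beta_{\rm loc}<1/3$. We borrow their scheme of repeating a filling inside separated holes. A tiling by triangles of very different shapes lets us reach the entire region $\beta_{\mathcal S}+\beta_{\rm loc}<1$ while keeping level sets connected.

### 1.2. Organization of the paper

Section 2 presents the models and the estimator. Section 3 states the threshold (Theorems 1 and 2) and the matching risk bounds (Theorems 3 and 4). Section 4 concludes. All proofs are in the appendix.

## 2. Problem formulation and algorithm

### 2.1. Statistical setting

Let $d\ge2$ and $Q=[0,1]^d$. We observe two independent samples, of sizes $n_{\mathcal S}\ge0$ and $n_{\mathcal T}\ge2$:
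$$Y_i=f_{\mathcal S}(X_i)+\varepsilon_i\quad(i\in\mathcal S),\qquad Y_i=f_{\mathcal T}(X_i)+\varepsilon_i\quad(i\in\mathcal T).$$
Fix $\beta_{\mathcal S},\beta_{\rm loc}\in(0,1]$, and set
$$s=1+\beta_{\rm loc},\qquad d_\star=\begin{cases}1&\text{if }\beta_{\mathcal S}+\beta_{\rm loc}\ge1,\\ d&\text{otherwise.}\end{cases}$$
The two transfer assumptions of [6] are the following.

**Assumption 1 (Compositional model).** There are a finite partition $(\mathcal A_\ell)$ of $Q$ and functions $g_\ell:\mathbb R\to\mathbb R$ such that $f_{\mathcal T}=g_\ell\circ f_{\mathcal S}$ on $\mathcal A_\ell$.

**Assumption 2 (Local linear transfer).** There is a function $a:Q\to\mathbb R$, called the *slope*, such that for all $x,y\in Q$,
$$\big|f_{\mathcal T}(y)-f_{\mathcal T}(x)-a(x)\big(f_{\mathcal S}(y)-f_{\mathcal S}(x)\big)\big|\le\mathfrak l_{\rm loc}\|y-x\|^{s}.\tag{1}$$

**Remark 1.** In [6], inequality (1) has a free intercept. Taking $y=x$ shows that it equals $f_{\mathcal T}(x)$. We exclude $\beta_{\rm loc}=0$, for which every Lipschitz target satisfies (1) with $a=0$.

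### 2.2. Algorithm

As in [6], we fit cellwise affine functions of an estimated source and select a tessellation by validation. When $d_\star=1$, our cells are bands between level sets of the estimate, with no restriction on their diameter.

By *truncated least squares* we mean the minimum-norm least squares fit, clipped to $[-\bar B,\bar B]$. Here $\bar B^2=B_{\max}^2+\sigma^2$, with the constants of Section 3.1. A *regressogram* is this fit on the indicators of a cubic grid.

**Definition 1 (Contour tessellations).** Let $\widehat f_{\mathcal S}$ be a regressogram on $N$ cubes, numbered in increasing order of its value. For $x$ in the $i$th cube, let $\xi(x)=(i-1+\bar x_1)/N$, where $\bar x_1\in[0,1)$ is the relative first coordinate of $x$ in that cube. A *contour tessellation* is a family $\{\xi^{-1}(I):I\in\mathcal P\}$, where $\mathcal P$ is a finite partition of $[0,1)$ into dyadic intervals.

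Up to null sets, $\xi$ is uniform under Lebesgue measure and $\widehat f_{\mathcal S}=q\circ\xi$ for a nondecreasing function $q$ on $[0,1]$.

**Algorithm 1.** If $n_{\mathcal S}\le n_{\mathcal T}$, return the target regressogram with $\lceil n_{\mathcal T}^{1/(2\beta_{\mathcal S}+d)}\rceil^d$ cubes. Otherwise:

1. **Source estimator.** Compute the source regressogram $\widehat f_{\mathcal S}$ with $\lceil n_{\mathcal S}^{1/(2\beta_{\mathcal S}+d)}\rceil^d$ cubes.
2. **Candidates.** Let $m=\lceil n_{\mathcal T}^{1/(2s+d_\star)}\rceil$. If $d_\star=1$, let $\mathcal H$ consist of the contour tessellations with at most $10m$ cells. Otherwise let $\mathcal H$ consist of the grid of $m^d$ cubes.
3. **Cellwise fits.** For each $H\in\mathcal H$, run truncated least squares on half of the target sample, with features $\mathbf 1_{\mathcal A}$ and $\widehat f_{\mathcal S}\mathbf 1_{\mathcal A}$ for $\mathcal A\in H$.
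4. **Selection.** Return the fit with the least squared error on the other half.

We denote the output by $\widehat f_{\mathcal T}$.

## 3. Structure theorems and risk bounds

### 3.1. Assumptions

**Assumption 3 (Source regularity).** For all $x,y\in Q$, $|f_{\mathcal S}(x)-f_{\mathcal S}(y)|\le\mathfrak l_{\mathcal S}\|x-y\|^{\beta_{\mathcal S}}$.

**Assumption 4 (Connected level sets).** Every level set of $f_{\mathcal S}$ is connected.

Assumption 4 removes the elementary obstruction to a single transfer function, namely that the target may treat two contours at the same level differently. It holds for the source $\|x\|^2$ used in the simulations of [6].

**Assumption 5 (Design and noise).** In each sample, the covariates are i.i.d. with a density bounded above and away from zero on $Q$. The errors are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and independent of the covariates.

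Fix positive constants $\mathfrak l_{\mathcal S},\mathfrak l_{\rm loc},A_{\max},B_{\max}$. Let $\mathcal F$ be the class of pairs $(f_{\mathcal S},f_{\mathcal T})$ that are bounded by $B_{\max}$ and satisfy Assumptions 2–4 with $|a|\le A_{\max}$. We write $\|\cdot\|_{\mathcal T}$ for the $\mathbb L^2$ norm under the target design. Implicit constants never depend on the sample sizes.

### 3.2. The threshold

**Theorem 1 (Rigidity).** *Suppose that Assumptions 2 and 3 hold with $\beta_{\mathcal S}+\beta_{\rm loc}\ge1$. Then $f_{\mathcal T}$ is constant on every contour of $f_{\mathcal S}$.*

*More precisely, the slope can be taken bounded. If $|a|\le A$, then for every connected set $E\subset Q$, all $x,y\in E$ and all integers $k\ge1$,*
$$|f_{\mathcal T}(x)-f_{\mathcal T}(y)|\le kA\,\operatorname{diam}f_{\mathcal S}(E)+\mathfrak l_{\rm loc}\,k^{-\beta_{\rm loc}}\|x-y\|^s.\tag{2}$$
*If every level set has at most $L$ contours, Assumption 1 holds with at most $L$ cells. Under Assumption 4, $f_{\mathcal T}=g\circ f_{\mathcal S}$ for an $A$-Lipschitz function $g$.*

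**Theorem 2 (Flexibility).** *Suppose that $\beta_{\mathcal S}+\beta_{\rm loc}<1$. There is a pair in $\mathcal F$ whose joint range $\{(f_{\mathcal S}(x),f_{\mathcal T}(x)):x\in Q\}$ is a triangle with nonempty interior. In particular, Assumption 1 fails, even if countably many cells of arbitrary shape are allowed.*

### 3.3. Nonasymptotic risk upper bound

**Theorem 3.** *Under Assumption 5, Algorithm 1 satisfies*
$$\sup_{\mathcal F}\ \mathbb E\|\widehat f_{\mathcal T}-f_{\mathcal T}\|_{\mathcal T}^2\lesssim n_{\mathcal T}^{-\frac{2s}{2s+d_\star}}+(n_{\mathcal S}+n_{\mathcal T})^{-\frac{2\beta_{\mathcal S}}{2\beta_{\mathcal S}+d}}.$$

### 3.4. Minimax lower bound

**Theorem 4.** *Under Assumption 5,*
$$\inf_{\widehat f}\ \sup_{\mathcal F}\ \mathbb E\|\widehat f-f_{\mathcal T}\|_{\mathcal T}^2\gtrsim n_{\mathcal T}^{-\frac{2s}{2s+d_\star}}+(n_{\mathcal S}+n_{\mathcal T})^{-\frac{2\beta_{\mathcal S}}{2\beta_{\mathcal S}+d}}.$$
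*The first term remains a lower bound when $f_{\mathcal S}$ is given to the estimator.*

**Remark 2 (The jump).** The two bounds match for all sample sizes, without logarithmic factors. Below the critical line, the $d$-dimensional target term of [6] cannot be improved, even for a known source with connected level sets. On and above the line, it is replaced by a one-dimensional term. The jump affects the total risk as soon as the source term is smaller than $n_{\mathcal T}^{-2s/(2s+d)}$.

## 4. Conclusion and prospects

For sources with connected level sets and $\beta_{\rm loc}>0$, local linear transfer forces a compositional model exactly when $\beta_{\mathcal S}+\beta_{\rm loc}\ge1$. The same inequality decides whether a large source sample removes the curse of dimensionality.

Theorem 1 makes no topological assumption on the source, but the risk bounds use Assumption 4. Extending them to sources with several contours per level would require estimating how contours split and merge. Algorithm 1 also uses the exponents and searches a large family of tessellations, so adaptation and computation remain to be studied. Finally, we do not know the analogue of the threshold for several sources.

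## Appendix A. Preliminary results in the plane

Throughout the appendix, $f$ is a source, $u$ is a target, $F=(f,u)$ and $\beta=\beta_{\mathcal S}$. Points in the range of $F$ are written $(t,v)$, and $|E|$ is Lebesgue measure. The remainder
$$R(x,y)=u(y)-u(x)-a(x)\big(f(y)-f(x)\big)$$
satisfies
$$R(x,z)=R(x,y)+R(y,z)+\big(a(y)-a(x)\big)\big(f(z)-f(y)\big).\tag{3}$$

In this section, $0<\beta<1$ and $s=2-\beta$. A *critical pair* is a map $F:\mathbb R^2\to\mathbb R^2$ admitting a slope such that, for all $x,y$,
$$|f(y)-f(x)|\le\|y-x\|^\beta,\qquad|R(x,y)|\le\|y-x\|^s.$$
Such a map is continuous. It sends the open disc $\mathrm B(x,r)$ into the parallelogram
$$P(x,r)=\{F(x)+(t,v):|t|<r^\beta,\ |v-a(x)t|<r^s\},$$
whose area is $4r^2$. Covering by $O(1/r)$ discs shows that the images of segments and circles are null sets. Our goal is the following.

**Proposition 1.** *If $F$ is a critical pair and $D$ is a disc, the loop $F|_{\partial D}$ has winding number zero around every point outside its image.*

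### A.1. A bounded Jacobian

Let $F_\delta=(f_\delta,u_\delta)$ be the convolution of $F$ with $\delta^{-2}\varphi(\cdot/\delta)$, where $\varphi$ is a smooth probability density supported in the unit disc. Put
$$j_\delta=\det DF_\delta,\qquad\operatorname{osc}(x,r)=\sup_{\mathrm B(x,r)}|f-f(x)|.$$
We treat $\delta$ as a third variable, in the spirit of the extension argument of [3].

**Lemma 1.** *As $\delta\to0$, $j_\delta$ converges weak-$*$ in $\mathbb L^\infty$ to a function $J_F$. Moreover, for every open disc $D$:*

*(i) $|j_\delta(x)|\lesssim\delta^{-\beta}\operatorname{osc}(x,\delta)$, and $|\int(J_F-j_\delta)\zeta|\lesssim\delta\|\nabla\zeta\|_1$ for $\zeta\in C_c^\infty$, with constants independent of $F$.*

*(ii) Let $V$ be a bounded connected open set disjoint from $F(\partial D)$, and let $N$ be the winding number of $F|_{\partial D}$ around its points. Then $\int_{D\cap F^{-1}(E)}J_F=N|E|$ for every Borel set $E\subset V$.*

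*(iii) $\int_{D\cap F^{-1}(E)}J_F=0$ for every Borel null set $E\subset\mathbb R^2$.*

*Proof.* Let $\partial,\partial'\in\{\partial_1,\partial_2,\partial_\delta\}$. Each derivative of the kernel has mean zero and $\mathbb L^1$ norm $O(1/\delta)$. Hence
$$|\partial f_\delta(x)|\lesssim\delta^{-1}\operatorname{osc}(x,\delta),\qquad|\partial u_\delta(x)-a(x)\partial f_\delta(x)|\lesssim\delta^{s-1}.$$
A row operation gives
$$|\det(\partial F_\delta,\partial'F_\delta)(x)|\lesssim\delta^{-\beta}\operatorname{osc}(x,\delta)\le1.$$
In particular, $j_\delta$ and the vector field $W_\delta=\big(\det(\partial_\delta F_\delta,\partial_2F_\delta),\det(\partial_1F_\delta,\partial_\delta F_\delta)\big)$ are uniformly bounded.

For smooth $\phi$, the pullback of $\phi\,dt\wedge dv$ by $(\delta,x)\mapsto F_\delta(x)$ is a closed form. This reads
$$\partial_\delta\big[\phi(F_\delta)j_\delta\big]=\operatorname{div}\big[\phi(F_\delta)W_\delta\big].\tag{4}$$
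Taking $\phi=1$ and integrating against $\zeta$ proves the convergence and (i).

If $\phi\in C_c(V)$ and $\delta$ is small, the degree formula for smooth maps gives $\int_D\phi(F_\delta)j_\delta=N\int\phi$. Since $\phi(F_\delta)\to\phi(F)$ uniformly on $D$, we obtain (ii).

Finally, integrating (4) over $D$ and in $\delta$ gives
$$\Big|\int_D\phi(F)J_F-\int_D\phi(F_\delta)j_\delta\Big|\lesssim\delta\,\operatorname{length}(\partial D)\,\|\phi\|_\infty.$$
Thus the image of the signed measure $J_F\mathbf 1_D\,dx$ under $F$ is the limit, in total variation, of the images of $j_\delta\mathbf 1_D\,dx$ under $F_\delta$. These are absolutely continuous by the area formula, which proves (iii). ∎

### A.2. Blow-up

Set $\alpha=s-\beta>0$.

**Lemma 2.** *Suppose that some critical pair has $J_F\not\equiv0$. Then there is a critical pair with constant Jacobian $\kappa>0$ whose slope satisfies $|a(x)-a(y)|\lesssim\|x-y\|^\alpha$. If $\alpha\ge1$, the slope can be taken affine.*

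*Proof.* For $x\in\mathbb R^2$ and $r>0$, define
$$F^{x,r}(z)=\big(r^{-\beta}(f(x+rz)-f(x)),\ r^{-s}R(x,x+rz)\big).$$
This is a critical pair with slope $r^{-\alpha}(a(x+rz)-a(x))$. Its Jacobian is $J_F(x+rz)$, because $\beta+s=2$.

We use two estimates valid for every critical pair. Fix a smooth probability density $\zeta$ supported in $\mathrm B(0,1/2)$. Lemma 1(i) gives
$$\Big|\int J_F\zeta\Big|\lesssim\delta+\delta^{-\beta}\operatorname{osc}(0,1)\qquad(0<\delta<1/2).\tag{5}$$
So a positive lower bound on the left side yields one on $\operatorname{osc}(0,1)$. Next, (3) gives
$$|a(x)-a(y)|\operatorname{osc}(y,r)\le3(\|x-y\|+r)^s.\tag{6}$$

Let $x$ be a Lebesgue point of $J_F$ with value $\kappa\ne0$. Replacing $u$ by $-u$ if necessary, assume $\kappa>0$. By (5), the pairs $F^{x,r}$ have $\operatorname{osc}(0,1)$ bounded below as $r\to0$. Their slopes vanish at the origin, so (6) bounds these slopes uniformly on bounded sets. The pairs are therefore locally equicontinuous, and a subsequence converges locally uniformly.

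The limit is a critical pair: at each point, take any cluster value of the slopes. By Lemma 1(i), locally uniform convergence of critical pairs implies convergence of their Jacobians in distributions. The limit thus has Jacobian $\kappa$.

Applying (5) to every rescaling of this limit gives $\operatorname{osc}(y,r)\gtrsim r^\beta$ for all $y$ and $r$. Then (6), with $r=\|x-y\|$, gives the bound on the slope. If $\alpha>1$, the slope is constant. If $\alpha=1$, it is Lipschitz, and repeating the blow-up at a point where it is differentiable makes it linear. ∎

### A.3. Proof of Proposition 1

By Lemma 1(ii), it suffices to show that $J_F\equiv0$. Otherwise, replace $F$ by the pair given by Lemma 2. By Lemma 1(iii),
$$\text{the preimage under }F\text{ of a null set is null.}\tag{7}$$

**Case 1: $\alpha\ge1$.** After a rotation of the domain and subtraction of a multiple of $f$ from $u$, we have $a(x)=px_1$ for some $p\in\mathbb R$. The function $w=u-af$ satisfies
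$$w(y)-w(x)=R(x,y)-f(y)\big(a(y)-a(x)\big).$$
Since $s>1$, it is differentiable, with $\nabla w=(-pf,0)$.

If $p=0$, then $u$ is constant. If $p\ne0$, then $w$ depends only on $x_1$, and hence so do $f$ and $u$. In that case the range of $F$ is the image of a line. Either way the range is null, contradicting (7).

**Case 2: $\alpha<1$.** Let $D$ be the open unit disc. By (7), there is $x_0\in D$ with $F(x_0)\notin F(\partial D)$. Let $V$ be an open disc around $F(x_0)$ that misses $F(\partial D)$, and put $G=D\cap F^{-1}(V)$. Lemma 1(ii) provides an integer $N$ such that, for all Borel sets $E$,
$$\kappa\,|G\cap F^{-1}(E)|\le N|E|.\tag{8}$$

Let $x\in G$, let $M$ be a positive integer, and take $r$ so small that $\mathrm B(x,(3M+1)r)\subset G$. Suppose that each circle $\|y-x\|=3kr$, for $1\le k\le M$, contains a point $y_k$ with $F(y_k)\in P(x,r)$. The discs $\mathrm B(y_k,r)$ are disjoint. For $y$ in any of them, (3) and the bound on the slope give
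$$|f(y)-f(x)|\le2r^\beta,\qquad|R(x,y)|\lesssim r^s+(Mr)^\alpha r^\beta\lesssim M^\alpha r^s.$$
All these discs are thus mapped into a single parallelogram of area $O(M^\alpha r^2)$. By (8), $\kappa M\lesssim NM^\alpha$. Since $\alpha<1$, we can fix $M$, independently of $x$ and $r$, for which this is false.

Hence one of the circles bounds a disc $U$ with $F(\partial U)\cap P(x,r)=\emptyset$. Since $\mathrm B(x,r)\subset U$ is mapped into $P(x,r)$, Lemma 1(ii) shows that $F|_{\partial U}$ has positive winding number around $P(x,r)$. Therefore $P(x,r)\subset F(U)$. In particular, some $y$ satisfies
$$\|y-x\|\le3Mr,\qquad f(y)=f(x)+r^\beta/2.$$
As $\beta<1$, it follows that
$$\limsup_{y\to x}\frac{f(y)-f(x)}{\|y-x\|}=+\infty\qquad\text{for every }x\in G.$$
However, for large $K$, the function $f-K\|\cdot-x_0\|$ has a local maximum in the open set $G$. At that point the upper limit is at most $K$, a contradiction. ∎

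## Appendix B. Proof of Theorem 1

If $f$ is constant, we may take $a=0$. Otherwise, fix $y,z$ with $f(y)\neq f(z)$. Then (3) bounds $|a(x)-a(y)|$ uniformly in $x$. We may thus assume $|a|\le A$.

**Step 1: Winding numbers.** Parametrize a closed polygon in $Q$ by a Lipschitz map on the unit circle, and extend it to a Lipschitz map $\chi:\mathbb R^2\to Q$. Since $\beta+s\ge2$ and $s>1$, we can choose $\beta'\in(0,1)$ with $2-s\le\beta'\le\beta$. As $\chi$ is bounded and Lipschitz, a small multiple of $F\circ\chi$ is a critical pair with exponents $\beta'$ and $2-\beta'$. By Proposition 1, the image of the polygon under $F$ has winding number zero around every point that it misses.

**Step 2: A crossing property.** Let $E$ be connected, let $x,y\in E$ with $u(x)<u(y)$, and let $I$ be a bounded open interval containing $f(E)$. We claim that
$$(u(x),u(y))\subset u\big(\{z\in[x,y]:f(z)\in\bar I\}\big).\tag{9}$$
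If not, some $v\in(u(x),u(y))$ is such that the segment $\Sigma=\bar I\times\{v\}$ misses $F([x,y])$.

The relatively open set $f^{-1}(I)$ contains $E$, so it contains a polygonal path $\pi$ from $x$ to $y$. Close this path with the segment $[y,x]$. The image loop misses both endpoints of $\Sigma$, and by Step 1 both winding numbers are zero.

The path $F\circ\pi$ lies in the convex strip $I\times\mathbb R$, which contains neither endpoint. We may therefore replace it by the segment from $F(x)$ to $F(y)$ without changing these winding numbers. The new loop meets $\Sigma$ exactly once, transversally, so the two winding numbers differ by one. This contradiction proves (9).

**Step 3: The bound (2).** Cut $[x,y]$ into $k$ equal pieces. By (1), the contribution of one piece to the right side of (9) has diameter at most $A|I|+\mathfrak l_{\rm loc}(\|x-y\|/k)^s$. Summing and shrinking $I$ proves (2).

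If $E$ is a contour, letting $k\to\infty$ shows that $u$ is constant on $E$. If each level has at most $L$ contours, number them, and let $\mathcal A_\ell$ be the union of the contours numbered $\ell$. This gives Assumption 1.

**Step 4: The Lipschitz constant.** Under Assumption 4, we have $u=g\circ f$. Suppose $f(x)<f(y)$, and cut $[x,y]$ at equally spaced points $z_0=x,\dots,z_k=y$. Put
$$t_i=\min\Big\{f(y),\ \max_{l\le i}f(z_l)\Big\}.$$
This sequence is nondecreasing from $f(x)$ to $f(y)$. Whenever $t_i>t_{i-1}$, we have $f(z_{i-1})\le t_{i-1}<t_i\le f(z_i)$, so $f$ takes both values on $[z_{i-1},z_i]$. Summing (1) over these indices gives
$$|u(y)-u(x)|\le A\big(f(y)-f(x)\big)+\mathfrak l_{\rm loc}\,k^{1-s}\|x-y\|^s.$$
Letting $k\to\infty$ completes the proof. ∎

## Appendix C. Proof of Theorem 2

Here $\beta+s<2$. Let $\Delta$ be the closed triangle with vertices $(-1,0)$, $(0,1)$ and $(1,0)$. We first construct a map $F:\Delta\to\Delta$, and then pass to the cube.

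**Step 1: A tiling.** A *tile* is a nondegenerate triangle whose vertices have abscissae in arithmetic progression and whose sides have slopes in $[-1,1]$. Its *height* is the vertical distance from its middle vertex to the opposite side. Every tile equals $T(\Delta)$ for an orientation-preserving affine map
$$T(t,v)=(t_0+pt,\ v_0+cpt+hv),$$
where $|p|$ is its half-width and $|h|$ its height. This map sends a line of slope $\theta$ to a line of slope $\tau(\theta)=c+h\theta/p$. We have $\tau([-1,1])\subset[-1,1]$, so $|h|\le|p|$. If the linear part of $T$ sends $(t,v)$ to $(t',v')$, then
$$t'=pt,\qquad v'-\tau(\theta)t'=h(v-\theta t).\tag{10}$$

For $j\ge1$, consider the parallelogram with vertices $(0,0)$, $(2^j-1,0)$, $(2^j,1)$ and $(1,1)$. Its half above the long diagonal is the union of the $j$ tiles with vertices
$$(0,0),\quad(2^i,1),\quad(2^{i+1},1)\qquad(0\le i<j).$$
Each has height $1/2$. The other half is tiled by central symmetry.

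Let $K\ge2$ be an integer, and cut $K\Delta$ into $K$ horizontal strips of height one. Each strip consists of a translate of $\Delta$ and a possibly empty parallelogram with lateral sides of slope one and integer base at most $2K$. By binary expansion, this base is a sum of $O(\log K)$ numbers of the form $2^j-1$. Scaling back, we have cut $\Delta$ into $O(K\log^2K)$ tiles of height at most $1/K$.

Now cut each tile into $n^2$ homothetic copies of ratio $\pm1/n$. For small $\rho>0$, take $n=\lceil\rho^{-\beta}\rceil$ and $K=\lceil\rho^{\beta-s}\rceil$. We obtain tiles $T_1\Delta,\dots,T_M\Delta$ with
$$|p_i|\le\rho^\beta,\qquad|h_i|\le\rho^s,\qquad M\lesssim\rho^{-\beta-s}\log^2(1/\rho)=o(\rho^{-2}).\tag{11}$$
Fix $\rho$ so small that the $T_i$ are contractions and that $M$ disjoint copies $S_i\Delta$ fit in the interior of $\Delta$, where each $S_i$ is a homothety of ratio $\rho$. We call these copies *holes*, and set $\Omega=\Delta\setminus\bigcup_i\operatorname{int}S_i\Delta$.

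**Step 2: A self-similar map.** Let $H_\lambda$ be the homothety of ratio $\lambda$ centered at the barycenter of $\Delta$. We use the disc theorem [7, Chapter 8]: two families of $M$ disjoint, smooth, orientation-preserving embeddings of a closed disc in a connected oriented surface differ by a compactly supported diffeomorphism. Applied to a slightly enlarged, smoothed copy of $\Delta$, it gives a diffeomorphism $\Theta$ of $\Delta$, equal to the identity near $\partial\Delta$, with
$$\Theta\circ S_i=T_i\circ H_{1/2}\quad\text{on }\Delta.$$

Let $\Gamma$ be the union of the tile boundaries, viewed as a graph whose vertices are all the tile corners. Choose a Lipschitz map $\nu:\Gamma\to\Gamma$ that maps each edge monotonically onto itself and sends a neighborhood of each vertex to that vertex. On $\partial\Delta$, put $\gamma=\nu$ and $\gamma_i=T_i^{-1}\circ\nu\circ T_i$. These maps send each side monotonically onto itself and a neighborhood of each corner to that corner. The same is true of their convex combinations.

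Let $\mathcal X$ be the space of continuous maps $G:\Delta\to\Delta$ equal to $\gamma$ on $\partial\Delta$, with the uniform distance. It contains the Lipschitz map $F_0$ defined by $F_0(H_\lambda z)=H_\lambda\gamma(z)$ for $z\in\partial\Delta$ and $\lambda\in[0,1]$. For $G\in\mathcal X$, define
$$\widetilde G(T_iH_\lambda z)=\begin{cases}T_i\,G(H_{2\lambda}z),&0\le\lambda\le1/2,\\ T_i\big((2-2\lambda)\gamma(z)+(2\lambda-1)\gamma_i(z)\big),&1/2\le\lambda\le1.\end{cases}$$
We call the region $\lambda\ge1/2$ the *collar* of the tile. The two formulas agree at $\lambda=1/2$, and $\widetilde G=\nu$ on $\Gamma$. Hence $\Phi G=\widetilde G\circ\Theta$ defines a contraction of $\mathcal X$. Its fixed point $F=(f,u)$ satisfies
$$F\circ S_i=T_i\circ F.\tag{12}$$
Outside $\bigcup_{i,j}S_iS_j\Delta$, the map $F$ coincides with the Lipschitz map $\Phi^2F_0$.

**Step 3: Connected preimages.** Every point of $\Delta$ has a nonempty connected preimage under $F_0$. We check that this property passes from $G$ to $\widetilde G$, and hence to $\Phi G$.

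If $y$ is interior to a tile, its preimage is a copy of a fiber of $G$. Suppose $y\in\Gamma$, and consider a tile containing $y$. The preimage of $y$ in its collar is compact and has a nonempty connected slice for each $\lambda\in[1/2,1]$, so it is connected. At $\lambda=1/2$, it meets the connected preimage in the inner triangle. At $\lambda=1$, it meets the connected set $\nu^{-1}(y)$, which joins the contributions of the different tiles. The full preimage is therefore connected.

By compactness, each $\Phi^nF_0$ pulls back nonempty compact connected sets to sets of the same kind. Choose iterates $G_k$ with $\|G_k-F\|_\infty\le3^{-k}$. For a nonempty compact convex set $C\subset\Delta$, let $C_k$ be its closed $2\cdot3^{-k}$-neighborhood in $\Delta$. The sets $G_k^{-1}(C_k)$ decrease to $F^{-1}(C)$, which is thus nonempty and connected. Consequently, $F$ is onto and the level sets of $f$ are connected.

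**Step 4: Local flatness.** With neighborhoods taken in $\Delta$, we claim that:

- (a) each side $e$ of $\Delta$ has a neighborhood that $F$ maps into $e$;
- (b) each side $S_ie$ of a hole has a neighborhood that $F$ maps into $T_ie$;
- (c) each point of $\Omega$ has a neighborhood that $F$ maps into a line with slope in $[-1,1]$.

Indeed, $e$ has a neighborhood $e^+$ in $\partial\Delta$ that $\gamma$ and all the $\gamma_i$ map into $e$. Therefore
$$\widetilde F(T_iH_\lambda z)\in T_ie\qquad(z\in e^+,\ 1/2\le\lambda\le1).\tag{13}$$
Fix $y\in\Gamma$. In a tile with a corner at $y$, (13) shows that points near $y$ are sent to $y$. In a tile with $y$ in the interior of a side, they are sent into that side. Sides of the latter kind are collinear, because tiles have disjoint interiors, and they lie in $e$ if $y\in e$. This proves (a), and (c) on $\Theta^{-1}(\Gamma)$.

Property (b) follows from (13) outside the hole, and from (a) and (12) inside it. At the remaining points of $\Omega$, property (c) follows from (13) and (b).

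By compactness, choose $\eta>0$ such that (a) holds for $2\eta$-neighborhoods, (b) for $2\rho\eta$-neighborhoods, and (c) for discs of radius $\eta$. We also require the holes to be at distance greater than $2\eta$ from $\partial\Delta$.

For $x\in\Omega$ within distance $\eta$ of $\partial\Delta$, let $a_0(x)$ be the slope of a nearest side. For other $x\in\Omega$, let $a_0(x)$ be a slope given by (c). In both cases, $F$ maps $\mathrm B(x,\eta)\cap\Delta$ into a line of slope $a_0(x)$.

**Step 5: The slope and the estimates.** Define the *address* of $x\in\Delta$ as follows. While the current point lies in the interior of a hole $S_i\Delta$, record $i$ and apply $S_i^{-1}$. For a word $w=i_1\cdots i_k$, write $S_w=S_{i_1}\circ\dots\circ S_{i_k}$, and define $\tau_w$ similarly.

If the address is a finite word $w$, set $a(x)=\tau_w(a_0(S_w^{-1}x))$. Otherwise, choose $a(x)$ in the intersection of the nested intervals $\tau_w([-1,1])$, where $w$ runs over the prefixes of the address. Thus $|a|\le1$.

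Let $x\ne y$. Let $w$ be the longest prefix of the address of $x$ for which $y\in S_w\Delta$, and let $k$ be its length. Put
$$x'=S_w^{-1}x,\qquad y'=S_w^{-1}y,\qquad\theta=\tau_w^{-1}(a(x))\in[-1,1],$$
and $R'=u(y')-u(x')-\theta(f(y')-f(x'))$. By (10)–(12),
$$|f(y)-f(x)|\le\rho^{k\beta}|f(y')-f(x')|,\qquad|R(x,y)|\le\rho^{ks}|R'|.$$
Since $\|y-x\|=\rho^k\|y'-x'\|$, Assumptions 2 and 3 on $\Delta$ will follow, with some constants, from
$$|f(y')-f(x')|\lesssim\|y'-x'\|^\beta,\qquad|R'|\lesssim\|y'-x'\|^s.\tag{14}$$
If $\|y'-x'\|\ge\rho\eta$, both bounds hold because $F$ is bounded. Otherwise there are two cases.

- If $x'\in\Omega$, then $\theta=a_0(x')$, and so $R'=0$.
- If $x'\in\operatorname{int}S_i\Delta$, then $y'\notin S_i\Delta$. Hence $S_i^{-1}x'$ is within $\eta$ of $\partial\Delta$ and belongs to $\Omega$. Let $e$ be its chosen nearest side. Then $\theta$ is the slope of $T_ie$, and both $x'$ and $y'$ are within $2\rho\eta$ of $S_ie$. By (b), $R'=0$.

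In either case, $x'$ and $y'$ are within $2\rho\eta$ of $\Omega$. They therefore lie outside $\bigcup_{i,j}S_iS_j\Delta$, where $F$ is Lipschitz. This proves (14).

**Step 6: Passage to the cube.** Write $x=(x_1,\check x)\in[-1,1]^d$, and define
$$\Lambda(x)=\big(x_1,\ (1-|x_1|-\|\check x\|)_+\big),\qquad(\bar f,\bar u)=F\circ\Lambda.$$
The map $\Lambda$ is Lipschitz and onto $\Delta$. So $(\bar f,\bar u)$ satisfies Assumptions 2 and 3 with slope $\bar a=a\circ\Lambda$, and its range is $\Delta$.

Inside the double cone $|x_1|+\|\check x\|\le1$, the level set $\{\bar f=t\}$ is the union, over unit vectors $\mathbf e\in\mathbb R^{d-1}$, of the connected sets
$$\big\{\big(z_1,(1-|z_1|-z_2)\mathbf e\big):z\in\Delta,\ f(z)=t\big\}.$$
These have a common point on the axis, because $f$ takes every value in $[-1,1]$ on the upper sides of $\Delta$. A point outside the double cone is joined to it by shrinking $\check x$, which leaves $\Lambda$ unchanged. Hence the level sets of $\bar f$ are connected.

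Rescaling the cube and multiplying the pair by a small constant gives the required element of $\mathcal F$. Its target takes uncountably many values on a level set of its source, which excludes every countable compositional representation. ∎

We record two boundary properties for Appendix E. The map $\Lambda$ sends the boundary of the cube into the base of $\Delta$. On this boundary, $\bar f$ is thus a nondecreasing function of $x_1$ alone, equal to $\pm1$ at $x_1=\pm1$. By (a), $\bar u$ vanishes within some distance $2\eta'$ of the boundary. We may then redefine $\bar a=0$ within distance $\eta'$ of it, at the cost of a larger constant in (1).

## Appendix D. Proof of Theorem 3

We use [9, Theorem 1] in the following form. Suppose that $\mathbb E[Y^2\mid X]\le\bar B^2$ and that the regression function is $u$. Truncated least squares with $p$ features and $n$ i.i.d. observations satisfies
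$$\mathbb E\|\widehat h-u\|^2\le\inf_h\|h-u\|^2+\frac{8\bar B^2p}{n+1},\tag{15}$$
where the infimum is over the span of the features and the norm is that of the design.

For a $\beta$-Hölder regression function, (15) shows that the regressograms of Algorithm 1 have risk $O(n^{-2\beta/(2\beta+d)})$. By (1), targets in $\mathcal F$ are uniformly $\beta$-Hölder, which settles the case $n_{\mathcal S}\le n_{\mathcal T}$.

Assume now that $n_{\mathcal S}>n_{\mathcal T}$, and write $\widehat f=\widehat f_{\mathcal S}$. Since the design densities are comparable,
$$\mathbb E\|\widehat f-f\|_{\mathcal T}^2\lesssim(n_{\mathcal S}+n_{\mathcal T})^{-2\beta/(2\beta+d)}.\tag{16}$$

**Step 1: Approximation.** Condition on the source sample. We show that for some $H\in\mathcal H$, some function $h$ in the span of its features satisfies
$$\|h-u\|_{\mathcal T}^2\lesssim m^{-2s}+\|\widehat f-f\|_{\mathcal T}^2.\tag{17}$$
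If $d_\star=d$, take $h=u(z)+a(z)(\widehat f-f(z))$ on the cube with center $z$, and apply (1).

Suppose that $d_\star=1$. By Theorem 1, $u=g\circ f$ with $g$ an $A_{\max}$-Lipschitz function. Parametrize by $[0,1]$ a segment from a minimizer of $f$ to a maximizer. For $t\in f(Q)$, let $\lambda(t)$ be the first parameter at which $f=t$, and let $a_t$ be the slope at that point. The function $\lambda$ is nondecreasing, and (1) gives
$$|g(t')-g(t)-a_t(t'-t)|\lesssim|\lambda(t')-\lambda(t)|^s.\tag{18}$$

Let $\Pi$ be the projection onto the interval $f(Q)$, and recall that $\widehat f=q\circ\xi$. For a dyadic interval $I=[i_-,i_+)$, put
$$t_I=\Pi q(i_-),\qquad\mu(I)=\lambda(\Pi q(i_+))-\lambda(t_I).$$
The function $\mu$ is nonnegative and additive, with total mass at most one. Both $|\Pi\widehat f-f|$ and $|\Pi\widehat f-\widehat f|$ are at most $|\widehat f-f|$. Applying (18) with $t=t_I$ and $t'=\Pi\widehat f(x)$, we obtain, on the cell $\xi^{-1}(I)$,
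$$\big|u-g(t_I)-a_{t_I}(\widehat f-t_I)\big|\lesssim\mu(I)^s+|\widehat f-f|.\tag{19}$$

We choose the partition by the splitting argument of Birman and Solomjak [2]. Starting from $[0,1)$, bisect $I$ whenever $|I|\mu(I)^{2s}>m^{-2s-1}$. At depth $k$, the number of bisected intervals is at most
$$\min\big\{2^k,\ m(m2^{-k})^{1/(2s)}\big\}.$$
Since $s\le2$, the total is at most $2m+m/(1-2^{-1/4})\le9m$. The final partition therefore has at most $10m$ intervals, and $\sum_I|I|\mu(I)^{2s}\le10m^{-2s}$. As $|\xi^{-1}(I)|=|I|$, squaring and integrating (19) proves (17).

**Step 2: Fitting and selection.** By (15) and (17), the fit on this tessellation has conditional risk at most a constant times
$$m^{-2s}+\frac{m^{d_\star}}{n_{\mathcal T}}+\|\widehat f-f\|_{\mathcal T}^2.\tag{20}$$
If $d_\star=d$, there is nothing to select. If $d_\star=1$, counting binary trees gives $|\mathcal H|\le4^{10m}$.

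For a fixed $h$ bounded by $\bar B$, consider
$$Z_h=(Y-h(X))^2-(Y-u(X))^2.$$
It has mean $\|h-u\|_{\mathcal T}^2$, and $\mathbb E|Z_h|^k\le k!\,C^k\|h-u\|_{\mathcal T}^2$ for $k\ge2$. Condition on the training data. Bernstein's inequality and a union bound show that, with probability at least $1-2e^{-t}$, the validation means of all candidates satisfy
$$\big|\overline Z_h-\|h-u\|_{\mathcal T}^2\big|\le\tfrac12\|h-u\|_{\mathcal T}^2+C'\,\frac{\log|\mathcal H|+t}{n_{\mathcal T}}.$$
After integration in $t$, the selected fit has risk at most three times that of the best candidate, plus $O(m/n_{\mathcal T})$. Combining this with (16), (20) and the choice of $m$ proves the theorem. ∎

## Appendix E. Proof of Theorem 4

We use Assouad's lemma [13, Theorem 2.12] in its usual regression form. Consider pairs in $\mathcal F$ indexed by $\omega\in\{0,1\}^N$, and $N$ disjoint sets such that the target on the $k$th set depends only on $\omega_k$. Suppose that changing $\omega_k$ changes the target there by at least $\delta$ in squared $\mathbb L^2$ norm. If the Kullback–Leibler divergences between neighboring laws are bounded, the minimax risk is at least a constant times $N\delta$.

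Cut $Q$ into $m^d$ cubes $Q_k$ with centers $z_k$, and let $\psi_k(x)=2m(x-z_k)$. Below, $c'>0$ is a small constant and $c>0$ is small compared with $c'$.

**Step 1: The one-dimensional term.** Take a nonzero $b\in C_c^\infty((0,1))$, and set
$$f_{\mathcal S}=c'x_1,\qquad f_{\mathcal T}=cm^{-s}\sum_{k=0}^{m-1}\omega_kb(mx_1-k).$$
Taylor's formula gives (1) with $a=\partial_1f_{\mathcal T}/c'$, so these pairs belong to $\mathcal F$. Here $N=m$ and $\delta\asymp m^{-2s-1}$, and the divergences are $O(n_{\mathcal T}\delta)$. Taking $m\asymp n_{\mathcal T}^{1/(2s+1)}$ gives the lower bound $n_{\mathcal T}^{-2s/(2s+1)}$.

**Step 2: The $d$-dimensional term below the threshold.** Suppose that $\beta+s<2$, and take $(\bar f,\bar u,\bar a)$ from Appendix C. On $Q_k$, define
$$f_m=z_{k,1}+\frac{\bar f\circ\psi_k}{2m},\qquad u_\omega=m^{-s}\omega_k\,\bar u\circ\psi_k,\qquad a_\omega=2m^{1-s}\omega_k\,\bar a\circ\psi_k.$$

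The boundary values of $\bar f$ make $f_m$ continuous, and $|f_m-x_1|\le1/m$. Its $\beta$-Hölder constant is bounded independently of $m$. Indeed, for $\|x-y\|\le1/m$ we split the segment at the boundedly many faces it crosses, and for larger distances $|f_m(x)-f_m(y)|\le3\|x-y\|$.

A level set of $f_m$ meets exactly the cubes of one layer perpendicular to the first axis, or of two adjacent layers. It is connected inside each of these cubes. By the boundary values of $\bar f$, it meets every facet shared by two of them. It is therefore connected.

We now check (1) for $(f_m,u_\omega,a_\omega)$. If $x$ and $y$ lie in the same cube, it follows by scaling. If they lie in different cubes and $\|x-y\|<\eta'/(2m)$, then $u_\omega(x)=u_\omega(y)=a_\omega(x)=0$. In the remaining case,
$$|R(x,y)|\lesssim m^{-s}+m^{1-s}\big(\|x-y\|+1/m\big)\lesssim\|x-y\|^s.$$
Thus $(c'f_m,cu_\omega)\in\mathcal F$. Here $N=m^d$ and $\delta\asymp m^{-2s-d}$, because $\bar u$ is continuous and nonzero. The divergences are $O(n_{\mathcal T}\delta)$. Taking $m\asymp n_{\mathcal T}^{1/(2s+d)}$ gives the lower bound $n_{\mathcal T}^{-2s/(2s+d)}$.

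In Steps 1 and 2, the source does not depend on $\omega$. Both bounds therefore hold when it is known.

**Step 3: The source term.** Let $m$ be a multiple of four, and put
$$f_0(x)=x_2+\tfrac12m^{-\beta}\min(x_2,1-x_2)\operatorname{dist}(mx_1,2\mathbb Z).$$
This function is $\beta$-Hölder uniformly in $m$. It increases strictly from $0$ to $1$ in the variable $x_2$, so its level sets are continuous graphs and are connected.

Take a nonzero $b\in C_c^\infty((-1,1)^d)$ with Lipschitz constant at most $1/4$. On each cube $Q_k\subset\{1/4\le x_2\le3/4\}$, set
$$\Psi_\omega(x)=x+m^{-1}\omega_k\,b(\psi_k(x))\,(1,0,\dots,0),$$
and let $\Psi_\omega$ be the identity elsewhere. This is a $3/2$-Lipschitz homeomorphism of $Q$ that preserves each cube. Hence $f_\omega=f_0\circ\Psi_\omega$ is uniformly $\beta$-Hölder and has connected level sets. The pair $(c'f_\omega,cf_\omega)$ belongs to $\mathcal F$, with constant slope and zero remainder.

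On each selected cube,
$$|f_\omega-f_0|=\tfrac12m^{-\beta}\omega_k\min(x_2,1-x_2)\,|b\circ\psi_k|.$$
So $N=m^d/2$ and $\delta\asymp m^{-2\beta-d}$, and the divergences are $O((n_{\mathcal S}+n_{\mathcal T})\delta)$. Taking $m\asymp(n_{\mathcal S}+n_{\mathcal T})^{1/(2\beta+d)}$ gives the lower bound $(n_{\mathcal S}+n_{\mathcal T})^{-2\beta/(2\beta+d)}$.

The minimax risk dominates both the target term and the source term, and hence half their sum. ∎
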